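# Competitive Analysis of Multi-Objective Bandits: Pareto Violations & the Price of Pareto-Set Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of its posterior a learner in a multi-objective bandit must consult in order to play dominated actions almost as rarely as the Bayes-optimal policy. Suppose the arms are independent and the Pareto set has at most $M$ elements. We introduce Witness Sampling, whose expected number of dominated plays is at most $6M+2$ times the optimum. This holds at every horizon, for any number of actions and objectives, and without separation assumptions. A variant comes within a factor $O(M)$ of the whole trade-off between dominated plays and Pareto-set recovery. We then determine the best competitive ratio attainable from four summaries of the posterior. It is unbounded from the marginal probabilities of Pareto membership, $\Theta(M^2)$ from the law of the Pareto set, and $\Theta(M)$ from the law of either the dominance relation or the mean vectors. For gap-based Pareto regret, none of these summaries gives a ratio bounded in terms of $M$. Finally, under a hardness hypothesis for 3SAT, no polynomial-time policy has a polylogarithmic ratio under either criterion, even with two objectives.

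## 1 Introduction

A clinician weighing efficacy against toxicity, or a platform weighing engagement against diversity, faces a bandit problem with vector rewards. Without agreed weights, any undominated action is acceptable. The learner must avoid the dominated actions while it finds out which they are.

Most work measures the size of the Pareto gaps incurred (Drugan and Nowé, 2013; Xu and Klabjan, 2023; Guan and Xu, 2026). Elahi, Kocaoglu and Ghasemi (2026) also study the Bayesian number of dominated plays, called Pareto-violation regret. They propose a hierarchy in which information about the Pareto set controls violations, while gaps call for finer information. They prove $O(\sqrt T)$ violation bounds for Thompson Sampling and Information-Directed Sampling (IDS) under uniform separation. Without separation, they obtain $\tilde O(T^{3/4})$ for Thompson Sampling in conjugate models.

Such bounds do not show that a given kind of information is needed, or that it is used well. Suppose one action is known to be strictly best in the first objective. The optimal violation regret is then zero, yet Pareto Thompson Sampling keeps paying to resolve the rest of the front. The benchmark that adapts to each prior is the Bayes-optimal policy.

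For one objective and independent arms, Guha and Munagala (2014) conjectured that Thompson Sampling makes at most twice as many mistakes as that policy. Sellke and Valiant (2026) proved this, and theirs is the closest result to ours. Their proof relies on a single best action in a total order. With a Pareto set, the optimal policy may choose adaptively which of many correct actions to settle on, and the conclusion fails. We know of no earlier competitive guarantee for Pareto violations.

Our contributions are the following.

- We give a $(6M+2)$-competitive posterior sampling policy for Pareto violations, and an $O(M)$-competitive variant for violations and Pareto-set recovery together. Pareto Thompson Sampling and Pareto-IDS have unbounded ratios already with three actions.
- We prove an information hierarchy that is tight up to absolute constants. The posterior of the Pareto set suffices for a ratio independent of the horizon and the number of actions. It loses a factor $\Theta(M)$ against the posterior of the dominance relation, and the posterior of the means brings no further gain.
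- We show that two objectives make the Bayes-optimal regret conditionally hard to approximate. This rules out an efficient multi-objective counterpart of the Sellke–Valiant theorem with a constant factor.

## 2 Problem Setup and Preliminaries

Let $\mathcal A$ be a set of $K$ actions. The parameter $\theta=(\theta_a)_{a\in\mathcal A}$ lies in a standard Borel space and has a known prior. Given $\theta$, plays return independent vectors in $\mathbb R^d$. The law of a reward from $a$ depends only on $\theta_a$ and has mean $\mu_\theta(a)$.

**Assumption 1 (Independent arms).** The components $\theta_a$ are independent under the prior.

This assumption is in force except in Theorem 3(v), which shows why it is needed. The objectives of one arm may be arbitrarily dependent, and different arms may have different priors and likelihoods. The assumption covers the Dirichlet model of Elahi et al., but not their Gaussian model with an unknown shared covariance. The posterior $p_t$ given the history $\mathcal H_t$ before round $t$ is again a product law.

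A vector *dominates* another if it is coordinatewise at least as large and not equal to it. Let $\mathcal S^*=\mathcal S^*(\theta)$ be the set of actions with undominated means. Let $M$ be an integer with $|\mathcal S^*|\le M$ almost surely. By transitivity, each $a\notin\mathcal S^*(\theta)$ is dominated by a member of $\mathcal S^*(\theta)$. We call the least-indexed such member its *witness*, $\mathrm{wit}_\theta(a)$.

The Pareto-violation regret of a policy $\pi$ and its optimal value are
$$R_T(\pi)=\mathbb E\sum_{t=1}^T\mathbb 1\{A_t\notin\mathcal S^*\},\qquad R_T^*=\inf_\pi R_T(\pi).$$
The infimum ranges over all policies, which may use the whole model and the horizon. A policy is *$\rho$-competitive* on a class of instances if $R_T(\pi)\le\rho R_T^*$ on each of them for every $T$. Gap-based regret and its competitive ratio are defined in the same way from the loss
$$\Delta_\theta(a)=\max_{b\in\mathcal A}\min_{j\in[d]}\big(\mu_{\theta,j}(b)-\mu_{\theta,j}(a)\big).$$
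For a function $f$ on actions and $B\subseteq\mathcal A$, we write $f(B)=\sum_{b\in B}f(b)$.

## 3 Learning to Compete in Pareto-Violation Regret

Witness Sampling starts from the action that Pareto Thompson Sampling would play and tests it against further posterior draws. If a draw dominates it, the witness in that draw is tested next.

**Algorithm 1: Witness Sampling.** *Input:* the prior and slacks $\varepsilon_t>0$.

To *test* an action $a$ in round $t$, repeat the following until a decision is reached. With probability $\varepsilon_t/(1+\varepsilon_t)$, accept. Otherwise draw $\theta''\sim p_t$, and reject if $a\notin\mathcal S^*(\theta'')$.

In round $t$:

1. Draw $\theta'\sim p_t$ and a *leader* $a\sim\mathrm{Unif}(\mathcal S^*(\theta'))$.
2. Test $a$. If it is accepted, play it and end the round.
3. Otherwise take the *challenger* $b=\mathrm{wit}_{\theta''}(a)$, where $\theta''$ is the rejecting draw.
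4. Test $b$. If it is accepted, play it and end the round. Otherwise return to step 1.

The *set-only variant* instead draws the challenger uniformly from $\mathcal S^*(\theta'')$.

A round uses at most $1+2/\varepsilon_t$ posterior draws in expectation. To describe the action played, define
$$\ell_t(a)=\mathbb P(a\notin\mathcal S^*\mid\mathcal H_t),\qquad c_t(a)=\ell_t(a)+\varepsilon_t,\qquad r_t(a)=\mathbb E\Big[\frac{\mathbb 1\{a\in\mathcal S^*\}}{|\mathcal S^*|}\,\Big|\,\mathcal H_t\Big],$$
$$W_t(a,b)=\mathbb P\big(a\notin\mathcal S^*,\ \mathrm{wit}_\theta(a)=b\mid\mathcal H_t\big).$$
A test accepts $a$ with probability $\varepsilon_t/c_t(a)$. It rejects $a$ with witness $b$ with probability $W_t(a,b)/c_t(a)$. Hence the action has law
$$\pi_t(b)\propto\frac{w_t(b)}{c_t(b)},\qquad w_t(b)=r_t(b)+\sum_a r_t(a)\frac{W_t(a,b)}{c_t(a)},\qquad w_t(\mathcal A)\le2. \tag{1}$$
For $\varepsilon_t=0$ we define the policy by (1), except that it plays an action with $\ell_t(a)=0$ whenever one exists.

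The leader–challenger structure comes from top-two sampling (Russo, 2016), which has counterparts in Pareto-set identification (Kone et al., 2023; Saerens et al., 2026). The division by the loss is reminiscent of inverse-gap weighting (Abe and Long, 1999).

We measure the worth of an observation by the drop in optimal remaining regret. Let $V_n(p)$ be the optimal $n$-round regret under the prior $p$, and put
$$\Gamma_t(b)=V_{T-t+1}(p_t)-\mathbb E\big[V_{T-t}(p_{t+1})\mid\mathcal H_t,\ A_t=b\big].$$
For every policy these terms telescope:
$$\mathbb E\sum_{t=1}^T\Gamma_t(A_t)=R_T^*. \tag{2}$$
Thus $R_T^*$ takes the role of the entropy budget in an information-ratio analysis.

**Lemma 1 (Lower bound on the worth of leaders and challengers).** *We have $\Gamma_t\ge0$. If $c_t(b)>0$ for all $b$, then for every integer $k\ge1$,*
$$\sum_b w_t(b)\,\frac{\Gamma_t(b)+\varepsilon_t}{c_t(b)}\ \ge\ \frac{\mathbb P(|\mathcal S^*|\le k\mid\mathcal H_t)^2}{3k+1}.$$

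The proof borrows two devices from Sellke and Valiant: simulating the optimal policy with a stored observation, and resampling the arms it has not played. The new step follows the order in which that policy first plays each action. It cannot settle safely on an action without playing a substantial mass of leaders. It can make a leader cheap to play only by first playing that leader's witnesses. Either way, it pays for actions that carry weight in $w_t$.

**Theorem 1.** *For every horizon $T$ and every integer $k\ge1$, Algorithm 1 satisfies*
$$R_T\le(6k+2)\Big(R_T^*+\sum_{t=1}^T\varepsilon_t\Big)+2T\,\mathbb P(|\mathcal S^*|>k).$$
*In particular, with zero slack it is $(6M+2)$-competitive. With zero slack, the set-only variant is $(6M^2+2M)$-competitive.*

The algorithm needs neither $k$, $M$ nor $T$. With $\varepsilon_t=1/(t(t+1))$, it uses $O(t^2)$ expected draws in round $t$ and has $R_T\le(6M+2)(R_T^*+1)$. Under Assumption 1 it therefore inherits, up to this factor, the violation bound of every other policy.

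Continuous priors often have $M=K$. The free parameter $k$ then replaces $M$ by the typical size of the Pareto set.

**Corollary 1.** *Suppose the means $\mu_{\theta,j}(a)$ are independent, with atomless laws depending only on $j$. With $\varepsilon_t=1/(t(t+1))$ and an absolute constant $C$,*
$$R_T\le C(1+\ln K)^{d-1}\ln(2T)\,(R_T^*+1).$$

This covers Bernoulli rewards with a common Beta prior. The next result shows that Theorem 1 has no analogue for the earlier algorithms.

**Proposition 1.** *For all large $T$ there is an instance with $K=3$, $d=2$, $M=2$ and $R_T^*\le1$ with the following properties. Both Thompson Sampling algorithms of Elahi et al. incur $\Omega(T)$ violations, and their violation-based Pareto-IDS incurs $\Omega(\sqrt{T/\ln T})$.*

On this instance, Witness Sampling with zero slack incurs at most 14 violations in expectation.

A learner may also want the whole Pareto set. Let a policy report a set $S_t$ in each round before seeing that round's reward, and put $E_T=\mathbb E\sum_{t\le T}\mathbb 1\{S_t\ne\mathcal S^*\}$. Let $S,S'$ be independent posterior draws of $\mathcal S^*$, and let $G_t=\mathbb P(S\neq S'\mid\mathcal H_t)$. For $\lambda>0$, modify Algorithm 1 in three ways:

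- Draw the leader uniformly from $S$, with $(S,S')$ conditioned on $S\neq S'$.
- Use the slack $\varepsilon_t=\lambda G_t$.
- Report a fresh posterior draw of $\mathcal S^*$.

If $G_t=0$, the Pareto set is known, and the policy plays any of its members.

**Theorem 2 (Joint violations and Pareto-set recovery).** *For every $\lambda>0$ and every $T$, the modified algorithm satisfies*
$$R_T+\lambda E_T\le32M\inf_\pi\big(R_T(\pi)+\lambda E_T(\pi)\big).$$

If any policy attains a pair $(R,E)$ with $R,E>0$, then the choice $\lambda=R/E$ gives $R_T\le64MR$ and $E_T\le64ME$ on the same run.

## 4 Learning from Summaries of the Posterior

A *summary* is a function $\Phi$ of the posterior. A *$\Phi$-based policy* may use $K$, $d$, $T$, its history, and $\Phi(p_1),\dots,\Phi(p_t)$ in any way, but it is told nothing else about the instance. For example, Pareto Thompson Sampling and our set-only variant are based on the law of $\mathcal S^*$. Algorithm 1 is based on the law of the dominance relation.

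**Theorem 3 (The information hierarchy).** *Let $\rho$ be the infimum of the competitive ratios of $\Phi$-based policies on instances with $|\mathcal S^*|\le M$. For Pareto-violation regret:*

*(i) If $\Phi$ is the law of the dominance relation, or the joint law of the mean vectors, then*
$$\tfrac12(M+1)\le\rho\le6M+2.$$

*(ii) If $\Phi$ is the law of $\mathcal S^*$, then*
$$\tfrac12\lfloor M/2\rfloor^2\le\rho\le6M^2+2M.$$

*(iii) If $\Phi$ is the vector of probabilities $\mathbb P(a\in\mathcal S^*\mid\mathcal H_t)$, then $\rho=\infty$ for $M\ge2$.*

*Moreover, if $\Phi$ is the joint law of the mean vectors, then $\rho=\infty$ already for $M=1$ in each of two cases:*

*(iv) regret is gap-based;*

*(v) regret counts violations, but Assumption 1 is dropped.*

*All lower bounds hold with finite priors, bounded rewards and $d\le3$.*

Parts (ii) and (iv) give a precise form to the contrast proposed by Elahi et al. Parts (i) and (ii) reveal a further level within violation regret. When an action leaves the Pareto set, order $M$ others can enter, and the law of the set need not show which of them displaced it. The lower bound hides the one useful observation among order $M^2$ such candidates.

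## 5 Learning in Polynomial Time

Theorem 3 does not restrict policies that plan with the likelihood. For those policies the obstacle is computational. We use the randomized form of Manurangsi's (2026) Almost-Exponential Time Hypothesis.

**Assumption 2 (Randomized Almost-ETH).** For no $\beta>0$ can a bounded-error randomized algorithm decide $n$-variable 3SAT in time $O(2^{n^{1-\beta}})$.

**Theorem 4.** *Suppose Assumption 2 holds, and fix $\gamma\in(0,1)$. Consider two-objective instances with independent arms, whose priors and reward laws are given as finite tables of rationals. No randomized policy running in time polynomial in $T$ and the input size is $2^{(\log K)^{1-\gamma}}$-competitive, for either violation or gap-based regret. For violations, this remains true with $R_T^*+1$ in place of $R_T^*$.*

Since we may always take $M\le K$, the factor $6M+2$ cannot be replaced by a polylogarithm of $M$ for any efficient policy. With one objective and a unique best action, Thompson Sampling attains the factor 2.

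## 6 Conclusion

For independent arms, posterior sampling comes within a factor $O(M)$ of the Bayes-optimal number of Pareto violations. This order is optimal among policies based on the posterior of the means, and using only the Pareto set raises it to $\Theta(M^2)$.

Our constants are not tight, and the quadratic lower bound uses three objectives, so its two-objective case is open. We also leave open whether an efficient policy that uses the likelihood can achieve a ratio $o(M)$ for violations, or any function of $M$ for gap-based regret.

## A Technical Appendices

### A.1 Proof of Lemma 1

Fix $t$ and $\mathcal H_t$, drop the subscript $t$, and work under the product law $p=p_t$. Put $n=T-t+1$.

**Step 1: Comparison with an optimal policy.** By backward induction there is a deterministic optimal $n$-round policy $F$. Let $\tau_b$ be the first round in which $F$ plays $b$, with $\tau_b=n$ if there is none. Let $g(b)$ be the expected loss of $F$ in round $\tau_b$. We claim that
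$$\Gamma(b)\ge g(b)\ge0. \tag{3}$$

The argument is that of Sellke and Valiant. Given one observation of $b$, store it and simulate $F$. When $F$ first asks for $b$, supply the stored observation without using a round. Stop after $n-1$ real rounds. These are exactly the rounds of $F$ other than $\tau_b$. The expected optimal loss after the observation is therefore at most $V_n(p)-g(b)$, which gives (3).

**Step 2: Exposing the arms.** Let $X_a$ consist of $\theta_a$ and the whole sequence of rewards of $a$. The $X_a$ are independent. Let $b_1,\dots,b_N$ be the distinct actions of $F$ in order of first play, and put $B_j=\{b_1,\dots,b_j\}$. Let $\mathcal G_j$ be generated by the pairs $(b_i,X_{b_i})$ with $i\le\min(j,N)$.

The data in $\mathcal G_j$ determine the run until $F$ receives a reward from a new action. Hence the event $\{N\ge j\}$, and on it the action $b_j$, are $\mathcal G_{j-1}$-measurable. The whole run is $\mathcal G_N$-measurable.

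By induction on $j$, given $\mathcal G_j$ the variables $X_a$ with $a\notin B_j$ keep their original product law. Let $\theta'\sim p$ be an independent copy, let $S'=\mathcal S^*(\theta')$, and let $\mathbb P'$ denote probability over $\theta'$ alone. Given $\mathcal G_j$, the parameter $\theta$ has the law of the *hybrid* that agrees with $\theta$ on $B_j$ and with $\theta'$ elsewhere.

Let $b^\dagger\in B_N$ be the last action of $F$. By (3), the left side of the lemma is at least $\mathbb E[P_1+P_2]$, where
$$P_1=\sum_{j\le N}w(b_j)f_j,\qquad f_j=\frac{\mathbb P(b_j\notin\mathcal S^*\mid\mathcal G_{j-1})+\varepsilon}{c(b_j)},$$
$$P_2=\sum_{b\notin B_N}w(b)\,\frac{\mathbb P(b^\dagger\notin\mathcal S^*\mid\mathcal G_N)+\varepsilon}{c(b)}.$$
Define
$$x_j=\mathbb P'\big(|S'|\le k,\ S'\cap B_j=\emptyset\big),\qquad \Sigma=\sum_{j\le N}r(b_j)\,x_{j-1}.$$
The sequence $x_j$ is nonincreasing, and $x_0=\mathbb P(|\mathcal S^*|\le k)$.

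**Step 3: First plays.** If $b_j$ has a witness outside $B_{j-1}$ under $\theta'$, then it is dominated in the hybrid for $B_{j-1}$. This happens in particular when $S'\cap B_j=\emptyset$. Therefore
$$\mathbb P(b_j\notin\mathcal S^*\mid\mathcal G_{j-1})\ \ge\ \ell(b_j)-\sum_{i<j}W(b_j,b_i)\ \ge\ \mathbb P'(S'\cap B_j=\emptyset). \tag{4}$$
Put $u_j=\sum_{i<j}W(b_j,b_i)/c(b_j)\in[0,1]$. Since $c\le1+\varepsilon$, inequality (4) gives $f_j\ge1-u_j\ge x_j$. In particular,
$$f_j\ge\max\{(1-u_j)x_{j-1},\ x_j\}. \tag{5}$$
In the sum defining $w(b_i)$, keep only the leaders $b_j$ with $j>i$. For $i<j$ we have $f_i\ge x_i\ge x_{j-1}$, so
$$P_1\ \ge\ \sum_{j\le N}r(b_j)\Big(f_j+\sum_{i<j}\frac{W(b_j,b_i)}{c(b_j)}f_i\Big)\ \ge\ \sum_{j\le N}r(b_j)\big((1-u_j)+u_j\big)x_{j-1}=\Sigma. \tag{6}$$

**Step 4: The last round.** Define a function of $\theta_b$ alone by
$$Z_b=\mathbb P'\big(|S'|\le k,\ b\notin S',\text{ and no }\mu_{\theta'}(a)\text{ with }a\in S'\text{ dominates }\mu_\theta(b)\big).$$
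Replace $\theta'_b$ by $\theta_b$ in $\theta'$. The resulting parameter has law $p$. On the event defining $Z_b$, every action outside $S'\cup\{b\}$ remains dominated by a member of $S'$, and $b$ is undominated by transitivity. Thus
$$\mathbb E Z_b\le\mathbb P(b\in\mathcal S^*,\ |\mathcal S^*|\le k+1)\le(k+1)\,r(b). \tag{7}$$

Suppose the event defining $x_N$ holds and the event defining $Z_{b^\dagger}$ fails. Then some member of $S'\subseteq\mathcal A\setminus B_N$ dominates $b^\dagger$ in the hybrid for $B_N$. Hence
$$\mathbb P(b^\dagger\notin\mathcal S^*\mid\mathcal G_N)\ge(x_N-Z_{b^\dagger})_+ .$$
Also $w(\mathcal A\setminus B_N)\ge r(\mathcal A\setminus B_N)\ge x_N$. Using $c\le1+\varepsilon$ again,
$$P_2\ge x_N^2-x_NZ_{b^\dagger}. \tag{8}$$

**Step 5: Combining the bounds.** Since $b^\dagger\in B_N$, we have $x_NZ_{b^\dagger}\le\sum_{j\le N}Z_{b_j}x_{j-1}$. Given $\mathcal G_{j-1}$, the action $b_j$ and the number $x_{j-1}$ are fixed, and $\theta_{b_j}$ has its original law. So (7) yields
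$$\mathbb E[x_NZ_{b^\dagger}]\le(k+1)\,\mathbb E\Sigma .$$
Next, $x_{j-1}-x_j\le\mathbb P'(b_j\in S',\ |S'|\le k)\le k\,r(b_j)$. It follows that
$$x_0^2-x_N^2\le2\sum_{j\le N}(x_{j-1}-x_j)x_{j-1}\le2k\Sigma .$$
Together with (6) and (8), these bounds give
$$x_0^2\le(3k+1)\,\mathbb E\Sigma+\mathbb EP_2\le(3k+1)\,\mathbb E[P_1+P_2].\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Fix a history. Write $x=\mathbb P(|\mathcal S^*|\le k\mid\mathcal H_t)$, and let $\bar\ell$ and $\bar\Gamma$ be the averages of $\ell_t$ and $\Gamma_t$ under $\pi_t$. We claim that
$$\bar\ell\le(6k+2)(\bar\Gamma+\varepsilon_t)+2(1-x). \tag{9}$$
If some $c_t(a)=0$, then $\bar\ell=0$, and (9) follows from $\Gamma_t\ge0$.

Otherwise put $D=\sum_bw_t(b)/c_t(b)$. By (1) and Lemma 1,
$$\bar\ell\le\frac2D,\qquad\bar\Gamma+\varepsilon_t\ge\frac{x^2}{(3k+1)D}.$$
Hence $x^2\bar\ell\le(6k+2)(\bar\Gamma+\varepsilon_t)$. Adding $(1-x^2)\bar\ell\le2(1-x)$ proves (9).

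Now sum over $t$, take expectations, and use (2) and $\mathbb E[1-x]=\mathbb P(|\mathcal S^*|>k)$. This proves the main bound. The competitive ratio is the case $k=M$.

The set-only variant replaces $W_t(a,b)$ in (1) by
$$\mathbb E\Big[\frac{\mathbb 1\{a\notin\mathcal S^*,\ b\in\mathcal S^*\}}{|\mathcal S^*|}\,\Big|\,\mathcal H_t\Big]\ge\frac{W_t(a,b)}M .$$
Its weights are therefore at least $w_t/M$, and they still sum to at most 2. All terms in Lemma 1 are nonnegative, so the same argument with $k=M$ loses one further factor $M$. $\blacksquare$

### A.3 Proof of Corollary 1

Put $\Lambda=(1+\ln K)^{d-1}$. Among $n\le K$ i.i.d. vectors with independent atomless coordinates, the expected number of undominated ones is at most $(\sum_{i\le n}1/i)^{d-1}\le\Lambda$ (Bentley et al., 1978).

Let $j=\lceil\ln(2T)\rceil$ and $k=\lceil2e^2\Lambda j\rceil$. If $j>K$, then $\mathbb P(|\mathcal S^*|>k)=0$.

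Otherwise, any $j$ given actions can be placed one each in disjoint groups of size $n=\lfloor K/j\rfloor\ge K/(2j)$. Each is undominated within its group with probability at most $\Lambda/n$, independently of the others. Thus
$$\mathbb E\binom{|\mathcal S^*|}{j}\le\Big(\frac{eK}j\Big)^j\Big(\frac{2j\Lambda}K\Big)^j=(2e\Lambda)^j.$$
Since $\binom kj\ge(k/j)^j$, Markov's inequality gives $\mathbb P(|\mathcal S^*|>k)\le e^{-j}\le1/(2T)$. Apply Theorem 1 with $\sum_t\varepsilon_t\le1$. $\blacksquare$

### A.4 Proof of Proposition 1

Let $\omega=1/T$ and $\eta=1/(2\sqrt{T\ln T})$. The actions are as follows.

- Action 1 has a type $z$, uniform on $\{(3,1),(3,3)\}$. Each play returns $z$ with probability $\omega$, and $(0,0)$ otherwise.
- Action 2 has a constant reward. It is $\omega(4,4)$ with prior probability $\eta$, and $(0,0)$ otherwise.
- Action 3 has the constant reward $\omega(2,2)$.

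The Pareto set is $\{2\}$ with probability $\eta$. Otherwise it is $\{1,3\}$ or $\{1\}$, according to $z$. One play of action 2 identifies a Pareto-optimal action, so $R_T^*\le1$.

Attach an independent $\omega$-coin to each round, which decides whether action 1 would return its type. Let $Q$ be the event that all $T$ coins fail. It is independent of $\theta$ and has probability at least $1/4$.

**Thompson Sampling.** These algorithms play uniformly from a sampled Pareto set, with or without added uniform exploration. Suppose that $Q$ holds, action 2 is low, and $z=(3,3)$. This has probability at least $(1-\eta)/8$. Action 3 is then dominated, but the posterior probability of $\{1,3\}$ stays at least $(1-\eta)/2$. So action 3 is played with probability at least $(1-\eta)/4$ in every round, and the regret is at least $(1-\eta)^2T/32$.

**Pareto-IDS.** This algorithm minimizes the squared expected violation divided by the information gain about $\mathcal S^*$. Under the prior, the three losses are $\eta$, $1-\eta$ and $(1+\eta)/2$. The three gains are $I_1=\omega(1-\eta)\ln2$, the binary entropy $h(\eta)$, and $0$.

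A distribution with mass $x>0$ off action 1 has information ratio at least
$$\frac{(\eta+x/4)^2}{I_1+xh(\eta)}\ \ge\ \frac{\eta^2}{I_1}\cdot\frac{1+x/(2\eta)}{1+xh(\eta)/I_1}.$$
For large $T$ this exceeds $\eta^2/I_1$, because $2\eta h(\eta)\sim1/(4T)$ while $I_1\sim(\ln2)/T$. So IDS plays action 1.

On $Q$ the posterior never changes, and IDS plays action 1 throughout. Its regret is therefore at least $\eta T/4$. $\blacksquare$

### A.5 Proof of Theorem 2

Redefine $V_n$, $\Gamma$, $F$ and $g$ for the loss $\mathbb 1\{A_t\notin\mathcal S^*\}+\lambda\mathbb 1\{S_t\ne\mathcal S^*\}$. The telescoping identity (2) now equals the optimal joint loss. Steps 1 and 2 of A.1 are unchanged, with the simulation also copying the reports of $F$.

A round with $G=0$ costs nothing, so assume $G>0$. The action law is (1) with $\varepsilon=\lambda G$ and
$$r(b)=\mathbb E\big[\mathbb 1\{b\in S\}/|S|\ \big|\ S\ne S'\big].$$
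Playing $b$ has expected joint loss exactly $c(b)$. As in A.2, it suffices to prove
$$\sum_bw(b)\,\frac{g(b)}{c(b)}\ge\frac1{16M}. \tag{10}$$

**Step 1: The leader law.** Let $p_{\max}$ be the largest probability of a value of $\mathcal S^*$. Then $G\le1-p_{\max}^2\le2(1-p_{\max})$. Also $\mathbb P(b\in S,\ S\neq S')\ge(1-p_{\max})\mathbb P(b\in S)$. Since $\mathbb P(b\in S\mid S\ne S')\le Mr(b)$, we obtain
$$\mathbb P(b\in S)\le2Mr(b),\qquad\mathbb P(b\in S\cup S'\mid S\ne S')\le2Mr(b). \tag{11}$$

Now let $Z_b$ be the $\mathbb P'$-probability that no mean under $\theta'$ dominates $\mu_\theta(b)$. Then $\mathbb EZ_b\le\mathbb P(b\in S)\le2Mr(b)$. Put
$$y_j=\Big(1-\sum_{i\le j}\big(2Mr(b_i)+Z_{b_i}\big)\Big)_+,\qquad\Sigma=\sum_{j\le N}r(b_j)\,y_{j-1}.$$
By (11), $\mathbb P'(S'\cap B_j=\emptyset)\ge1-2Mr(B_j)$. The hybrid argument of Step 4 in A.1 then gives
$$\mathbb P'(S'\cap B_j=\emptyset)\ge y_j,\qquad\mathbb P(b\notin\mathcal S^*\mid\mathcal G_j)\ge y_j\quad\text{for }b\in B_j. \tag{12}$$

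**Step 2: Reports.** We show that every $\mathcal G_j$-measurable set $s$ satisfies
$$\mathbb P(\mathcal S^*\ne s\mid\mathcal G_j)\ge Gy_j/2. \tag{13}$$
If $s$ meets $B_j$, this follows from (12).

Suppose instead that $s\cap B_j=\emptyset$. A Pareto set that avoids $B_j$ equals the Pareto set of the subfamily $\mathcal A\setminus B_j$, on which the hybrid and $\theta'$ agree. So if $S'$ avoids $B_j$ and $S'\ne s$, the hybrid's Pareto set differs from $s$. Of two distinct sets, at least one differs from $s$. Therefore, treating $B_j$ and $s$ as fixed,
$$2\,\mathbb P'(S'\cap B_j=\emptyset,\ S'\ne s)\ \ge\ \mathbb P\big(S\ne S',\ (S\cup S')\cap B_j=\emptyset\big)\ \ge\ Gy_j,$$
where the last step uses (11). This proves (13).

**Step 3: Combining the bounds.** The report of $F$ in round $\tau_{b_j}$ is $\mathcal G_{j-1}$-measurable. By (4) and (13), the conditional loss in that round is at least
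$$\ell(b_j)-\sum_{i<j}W(b_j,b_i)+\varepsilon y_{j-1}/2 .$$
Let $f_j$ be this quantity times $2/c(b_j)$. By (4) and (12), it satisfies (5) with $y$ in place of $x$. The calculation (6) then shows that first plays contribute at least $\frac12\mathbb E\Sigma$ to (10).

By (12) and (13), the loss in the last round, given $\mathcal G_N$, is at least $y_N(1+\varepsilon/2)$. This is at least $c(b)y_N/2$ for every $b$. The unplayed actions have weight at least $1-r(B_N)\ge y_N$, so they contribute at least $\frac12\mathbb Ey_N^2$.

Finally,
$$1-\mathbb Ey_N^2\le2\,\mathbb E\sum_{j\le N}\big(2Mr(b_j)+Z_{b_j}\big)y_{j-1}\le8M\,\mathbb E\Sigma .$$
Hence $\frac12\mathbb E\Sigma+\frac12\mathbb Ey_N^2\ge1/(16M)$, which is (10). $\blacksquare$

### A.6 Proof of Theorem 3

The upper bounds follow from Theorem 1. The lower bounds use one common construction.

**Signal instances.** Each $\theta_a=(z_a,\sigma_a)$ takes finitely many values. It consists of a *location* $z_a\in\mathbb R^d$ and a positive integer *signal* $\sigma_a$. Fix $\omega\in(0,1)$. A play of $a$ returns $z_a$ with probability $\omega$, which we call a *flash*. Otherwise it returns $\pm\sigma_a\mathbf 1$ with a fair sign, where $\mathbf 1$ is the all-ones vector. We tacitly shift all locations by a common vector so that flashes are recognizable.

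The mean of $a$ is $\omega z_a$. Dominance is thus decided by the locations, and we measure gaps in units of $\omega$.

In the *ideal game* the losses are the same, but a play reveals only the signal. Using one independent flash coin per round, the two games can be coupled to agree with probability at least $1-\omega T$. If losses are at most $L$, their optimal regrets therefore differ by at most $\omega T^2L$.

**Lemma 2 (A hidden informative action).** *Let $\mathcal I_1,\dots,\mathcal I_J$ be signal instances with the same actions and the same $\omega$, and let $b_1,\dots,b_J$ be distinct actions. Suppose that:*

- *in $\mathcal I_j$, every signal except that of $b_j$ is identically 1;*
- *$\Phi(p_1)$ is the same in all the instances;*
- *in all the instances, each $b_i$ has prior expected loss at least $\alpha$, and every action has prior expected loss at least $\alpha J/T$.*

*Then every $\Phi$-based policy has regret at least $(1-\omega T)\,\alpha(J+1)/2$ on some $\mathcal I_j$. Assumption 1 is not needed.*

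*Proof.* Feed the policy fair rewards $\pm\mathbf 1$ and the constant summary $\Phi(p_1)$. This produces a sequence of $T$ actions that is independent of $\theta$ and does not depend on $j$.

In $\mathcal I_j$, the posterior equals the prior until a flash occurs or $b_j$ is played. Absent a flash, the true run can thus be coupled to follow this sequence through the first play of $b_j$.

If $b_j$ is the $i$-th distinct member of $\{b_1,\dots,b_J\}$ in the sequence, those rounds cost at least $i\alpha$ in expectation. If $b_j$ does not appear, the $T$ rounds cost at least $J\alpha$. Averaging over $j$ proves the claim. $\blacksquare$

In each part below, the signal of $b_j$ in $\mathcal I_j$ reveals the location of $b_j$, unless stated otherwise. We let $\omega\to0$ first, so it suffices to bound the optimum of the ideal game.

Put $s_j=(4j,-4j)$. Points from different sets $\{s_j-\mathbf 1,\ s_j,\ s_j+\mathbf 1\}$ are incomparable.

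**Part (i).** For $j\in[M]$, place $a_j$ at $s_j$, and place $b_j$ at $s_j\pm\mathbf 1$ with equal probabilities. Then $|\mathcal S^*|=M$, and every action has loss $1/2$. Take $J=T=M$ and $\alpha=1/2$.

In $\mathcal I_j$, playing $b_j$ and then the better of $a_j$ and $b_j$ costs $1/2$. The ratio is at least $(M+1)/2$.

**Part (ii).** Let $m=\lfloor M/2\rfloor\ge1$, and let $u>0$ be small. There are $m$ blocks. Block $i$ has a head $a_i$ and followers $b_{i1},\dots,b_{im}$. The $J=m^2$ instances are indexed by the informative follower $b_{i^*j^*}$. Define
$$U_i=(4i,-i,1),\qquad L_i=(4i,-i,0),$$
$$D_i=(4i-3,\,4i+1,\,0),\qquad H_i^*=(4i-2,\,4i+2,\,0),\qquad H_i=(4i-1,\,4i,\,0).$$
The locations are drawn independently:

- The head $a_i$ is *down*, at $D_i$, with probability $u^{2m+1-i}$. Otherwise it is *up*, at $U_i$.
- The follower $b_{ij}$ is *raised* with probability $u^i$. It then sits at $H_i^*$ if $j=j^*$, and at $H_i$ if $j\neq j^*$. Otherwise it *rests* at $L_i$.

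The dominance relations among these points are exactly the following:

- $U_i$ dominates $L_i$.
- $H_i^*$ dominates $D_i$.
- For $i'>i$, each of $D_{i'},H^*_{i'},H_{i'}$ dominates each of $L_i,D_i,H_i^*,H_i$.

Call a block *active* if its head is down or one of its followers is raised. Let $I$ be the last active block, if there is one. The Pareto set consists of all heads that are up, together with these actions of block $I$:

- if $a_I$ is up, its raised followers;
- if $a_I$ is down, all of its followers, and also $a_I$ if $b_{Ij^*}$ rests.

Thus $|\mathcal S^*|\le2m\le M$.

To compare $j^*=j$ with $j^*=j'$, swap the states of followers $j$ and $j'$ in every block whose head is down. This preserves the law of the states. By the description above, the swapped states give the same Pareto set under $j'$ as the original states give under $j$. So the law of $\mathcal S^*$ is the same in all instances.

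Every follower has loss at least $\alpha=1-2u$, and every head has loss at least $u^{2m+1}$. Lemma 2 applies with $T=\lceil m^2u^{-2m-1}\rceil$.

In the ideal game, play $b_{i^*j^*}$ once and continue as follows.

- If it rests, play $a_{i^*}$ thereafter. This head is dominated only if it is down and a later block is active. That has probability at most $u^{2m+1-i^*}\cdot m(m+1)u^{i^*+1}=m(m+1)u^{2m+2}$.
- It is raised with probability at most $u$. If then $i^*=m$, it is Pareto optimal, so keep playing it. If $i^*<m$, play $a_m$, whose loss is $u^{2m+1}$.

The total cost is at most $1+T(m^2+m+1)u^{2m+2}$, which tends to 1 as $u\to0$. The ratio is therefore at least $(m^2+1)/2$.

**Part (iii).** Let $0<\eta<1/(2J)$, and place one action $a$ at $(1,1)$. In $\mathcal I_j$, order $b_1,\dots,b_J$ with $b_j$ first. The $i$-th action in this order is raised with probability $\eta/(1-(i-1)\eta)$, and otherwise sits at $(0,0)$. Its raised location is $(J+2,2)$ for $i=1$, and $(J+2-i,0)$ for $i\ge2$.

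One of these $J$ actions is Pareto optimal exactly when it is the first raised one, which has probability $\eta$. The action $a$ is dominated exactly when $b_j$ is raised. So $|\mathcal S^*|\le2$, and the marginals do not depend on $j$.

Take $\alpha=1-\eta$ and $T=\lceil J/\eta\rceil$. One play of $b_j$ identifies a Pareto-optimal action, so the ideal optimum is at most 1. The ratio is at least $(1-\eta)(J+1)/2$, and $J$ is arbitrary.

**Part (iv).** Take $d=1$ and $J=K=T\ge2$. Let $b_i$ have location $i\eta^2+\xi_i$, where $\xi_i=0$ with probability $\eta$ and $\xi_i=1$ otherwise. For small $\eta$ the best action is unique. Every action has expected gap at least $\alpha=\eta(1-\eta)(1-J\eta^2)$.

In $\mathcal I_j$, play $b_j$, and switch permanently to another action if $\xi_j=0$. This costs at most $\eta+T(1+J)\eta^2$. As $\eta\to0$, the lower bound on the ratio tends to $(J+1)/2$.

**Part (v).** Take $d=1$. Place $a_1$ at 2, place $a_2$ at 1 or 3 with equal probabilities, and place $b_1,\dots,b_J$ at 0. In $\mathcal I_j$, let the signal of $b_j$ reveal the location of $a_2$. Take $\alpha=1$ and $T=2J$. The ideal optimum is at most 1, so the ratio is at least $(J+1)/2$. $\blacksquare$

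### A.7 Proof of Theorem 4

We use Theorem 1 of Manurangsi (2026). For every $\epsilon\in(0,1)$, under Almost-ETH, no polynomial-time algorithm that is given an $n$-vertex graph and $k\le n$ can distinguish these cases:

- **Yes:** the graph contains a $k$-clique.
- **No:** every $k$ vertices span at most $\delta\binom k2$ edges, where $\delta=2^{-(\log n)^{1-\epsilon}}$.

The reduction from 3SAT in that paper is deterministic. Under Assumption 2, the statement therefore also holds for bounded-error randomized algorithms.

Take $\epsilon=\gamma/2$ and $n$ large. We may assume that the graph has an edge and that $\binom k2\ge1/\delta$, since otherwise the problem is trivial. Put
$$g=\lfloor\delta^{-1/3}\rfloor,\qquad T=n^7,\qquad q=\lceil\ln T\rceil\Big/\binom k2\le\frac12,\qquad\omega=\frac1{2T^2}.$$

**Step 1: The instance.** We build a signal instance on the points $s_j$ of A.6. Call $s_0-\mathbf 1$ the *bottom*.

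- **Edge actions.** There is one for each edge and each assignment of labels in $[n]$ to its two endpoints. Number them $e=1,\dots,N$, so that $n^2\le N\le n^4/2$. The signal of $e$ is *good* with probability $q$ and *bad* otherwise. A good action sits at $s_e$. A bad one sits at the bottom with probability $1/k$, and at $s_e$ otherwise.
- **Vertex actions.** The signal of vertex $v$ is a uniform label $\sigma_v\in[n]$. Draw $e$ uniformly from $[2N]$. If $e\le N$ and the edge action $e$ assigns $v$ a label other than $\sigma_v$, then $v$ sits at $s_e+\mathbf 1$. Otherwise it sits at the bottom.
- **Two anchors.** These have constant signals. One sits at $s_0$, and the other at $s_0\pm\mathbf 1$ with equal probabilities.

The arms are independent, $K\le n^4$, and the tables have polynomial size. Every dominated action has gap 1 or 2. Hence gap-based regret lies between violation regret and twice violation regret.

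Call an edge action *consistent* if its labels equal the signals of its endpoints. Call it *safe* if it is consistent and good. Let $\bar\ell(a)$ be the probability that $a$ is dominated, given all signals. Then:

- $\bar\ell\ge1/2$ for vertex actions and anchors;
- $\bar\ell\ge1/k$ for bad edge actions, with equality for consistent ones;
- $\bar\ell=0$ for safe actions, and $\bar\ell\ge1/(2N)$ for all others.

In the ideal game, the actions depend only on signals and private randomness. The violation regret therefore equals $\mathbb EC$, where $C=\sum_t\bar\ell(A_t)$.

**Step 2: Yes instances.** Play the $k$ vertices of a clique, and then its $\binom k2$ consistent edge actions. Stay on a good one if there is one. This gives
$$\mathbb EC\le k+\frac1k\binom k2+T(1-q)^{\binom k2}\le2k .$$

**Step 3: No instances.** Fix any policy for the ideal game. Stop its run at time $T$, or earlier as soon as it has played one of the following:

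- a safe action;
- $2gk+1$ distinct vertex actions;
- $gk^2+1$ distinct bad edge actions.

If the stopped run contains no safe action, then $C>gk$. This follows from the bounds on $\bar\ell$ and from $T/(2N)\ge n^3>gk$.

Each first play of an edge action is bad with conditional probability at least $1/2$. So the stopped run contains at most $2(gk^2+1)\le4gk^2$ such plays in expectation. We split them into two kinds.

If some endpoint has not yet been played, its label is still uniform. The edge action is then safe with conditional probability at most $q/n$.

If both endpoints have been played, only the one consistent action of that edge can be safe, and it is safe with conditional probability $q$. At most $2gk$ vertices have been played before any such play. By averaging over $k$-subsets, or by enlarging a smaller set to size $k$, these vertices span at most $\delta\binom{2gk}2\le2\delta g^2k^2$ edges.

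The stopped run thus contains a safe action with probability at most
$$\frac{4gk^2q}n+2\delta g^2k^2q=O(\log n)\Big(\frac gn+\delta^{1/3}\Big)=o(1).$$
Hence $\mathbb EC\ge(1-o(1))gk$.

**Step 4: Deciding the graph problem.** Passing from the ideal game to the bandit changes optimal regrets by at most $2\omega T^2=1$. Under either criterion, the optimum is therefore at most $5k$ in the Yes case and at least $gk/2$ in the No case.

Let $\rho=2^{(\log K)^{1-\gamma}}$. Since $K\le n^4$, we have $\rho=o(g)$. A policy as in the theorem has regret at most $\rho(5k+1)=o(gk)$ in the Yes case, and at least $gk/2$ in the No case.

The loss of a run lies in $[0,2T]$. Polynomially many simulated runs therefore estimate the policy's regret to within 1 with probability at least $2/3$. This distinguishes the two cases in randomized polynomial time, contradicting Assumption 2. $\blacksquare$
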